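\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DTC}{\texttt{DTC}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Regret in Two-Sided Matching Markets\\ Whose Arms Learn on Their Own}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When both sides of a matching market learn from bandit feedback, the players see which proposals an arm accepts, but not how sure the arm is. We determine what this costs when the arms use standard learning rules of their own. Let $T$ be the horizon and $\Delta$ the unknown preference gap. For every fixed market size, the smallest $V(T)$ for which the players can guarantee player-optimal regret $V(T)/\Delta^2$ is $\widetilde\Theta(T^{2/5})$ if the arms are greedy and $\exp(\Theta(\sqrt{\log T}))$ if they use Thompson sampling. For arms that wait for confidence intervals to separate, it is $\widetilde\Theta(\sqrt T)$ if they meanwhile follow a fixed order, and $\Theta(\log T)$ if they meanwhile choose at random. We also find the optimal rates when $\Delta^2$ is replaced by any higher power. The lower bounds hold even if a central controller acts for the players. One decentralized algorithm attains all the upper bounds in every market, without a blackboard or broadcast. In particular, the trade-off $\widetilde{\mathcal O}(T^\gamma+\Delta^{-2/\gamma})$ of Pagare and Ghosh's \texttt{CA-ETC} cannot be improved without changing how its arms behave.
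\end{abstract}

\section{Introduction}

Labor and crowdsourcing platforms repeatedly match two groups of participants, and neither group knows at the outset whom it prefers. In the bandit model of such a market \cite{DK05,LMJ20}, players propose to arms, each arm accepts one proposer, and both members of a matched pair observe noisy rewards. The goal is to reach the player-optimal stable matching \cite{GS62} with little regret. If the arms know their preferences, regret $\mathcal O(K\log T/\Delta^2)$ is attainable with $K$ arms \cite{KL23}. If the arms also learn, a rejected player cannot tell whether it faces a firm preference or a first impression. Earlier work deals with this in two ways.

\textbf{Help from the arms:} Pagare and Ghosh \cite{PG24} obtain logarithmic regret when every agent announces on a blackboard that it has finished learning. Basu \cite{B25} uses shared flags and messages. Chen, Gao and Zhang \cite{CGZ26} need no explicit messages and no common clock, but prescribe a protocol for the arms as well as the players. Zhang and Fang \cite{ZF24} allow a broad class of arm strategies, under an assumption that ties the arms' gap to the players' gap.

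\textbf{No help from the arms:} The algorithm \texttt{CA-ETC} of \cite{PG24} uses none of these devices. Its regret is $\widetilde{\mathcal O}(T^\gamma+\Delta^{-2/\gamma})$ for a chosen $\gamma\in(0,1)$. Its authors conjecture that logarithmic regret requires either communication, possibly implicit, or knowledge of $\Delta$.

This leaves open whether the polynomial dependence on $T$ belongs to the algorithm or to the problem. We answer the question for arms that simply run a standard learning rule. The answer turns out to depend sharply on the rule.

\subsection{Summary of Contributions}

\paragraph{Four rules and four optimal rates:} Theorem~\ref{thm:main} gives the optimal trade-off between horizon and gap for four arm rules (Table~\ref{tab}). Under each rule, an arm ranks the players correctly after $\mathcal O(\log T/\Delta^2)$ samples of each. The rates differ because of how long an arm that has not yet learned can behave like one that has.

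\paragraph{Lower bounds that survive centralization:} Theorem~\ref{thm:lower} applies even to players who share everything they observe and know their own preferences. With greedy arms it rules out every bound of the form $T^{o(1)}\mathrm{poly}(1/\Delta)$. It also shows that the exponents of \texttt{CA-ETC} are optimal for its arms, and it proves the conjecture of \cite{PG24} for three of the four rules.

\paragraph{One decentralized algorithm:} Duel-then-Commit (\DTC) attains all four rates, up to a factor $\log T$ in the polynomial cases and up to the constant in the exponent for Thompson sampling. It has one parameter and assumes no structure on the preferences.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c|c}
 & Arm side & Upper bound & Lower bound\\ \hline
\cite{PG24} & writes on a blackboard & $\log T/\Delta^2$ & \\
\cite{CGZ26} & follows a joint protocol & $\log T/\Delta^2$ & $\log T/\Delta^2$\\
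\cite{PG24} (\texttt{CA-ETC}) & default order & $\widetilde{\mathcal O}(T^\gamma+\Delta^{-2/\gamma})$ & \\ \hline
This paper & default order & $\sqrt T\log T/\Delta^2$ & $\sqrt T/\Delta^2$\\
This paper & greedy & $T^{2/5}\log T/\Delta^2$ & $T^{2/5}/\Delta^2$\\
This paper & Thompson sampling & $e^{C\sqrt{\log T}}/\Delta^2$ & $e^{c\sqrt{\log T}}/\Delta^2$\\
This paper & elimination & $\log T/\Delta^2$ & $\log T/\Delta^2$
\end{tabular}
\caption{Regret under two-sided learning, omitting factors that depend on the market size. Our lower bounds concern guarantees that hold on every instance; see \eqref{eq:V}.}
\label{tab}
\end{table}

Several ingredients have precedents. Index estimation and the explore-then-Gale--Shapley template are from \cite{KL23,PG24}. Signalling by collisions, and letting players whom nobody else can displace commit first, follow \cite{ZWF22,ZF24}. Pokharel and Das \cite{PD23} simulate markets with Thompson sampling on the arm side. Guo et al.\ \cite{G22} show that the choices of a single elimination or UCB learner reveal its gaps to an observer, which is the mechanism behind our logarithmic case. Corollary~\ref{cor:log} has an analogue for a single learner with unknown noise scale \cite{A21}. To our knowledge, the optimal rates for the other three rules are new.

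\section{Problem Setting}

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K$. In each of $T\ge3$ rounds, every player proposes to one arm or abstains. An arm that receives proposals accepts exactly one.

\paragraph{Two-sided reward model:} When $a_j$ accepts $p_i$, the player receives a reward with mean $\mu^{(i)}_j\in(0,1]$ and the arm receives one with mean $\eta^{(j)}_i\in(0,1]$. Unmatched agents receive zero. The $2NK$ reward sequences are independent, each is i.i.d., and every centered reward $\xi$ satisfies $\E e^{\lambda\xi}\le e^{\lambda^2/2}$. The gap $\Delta>0$ is the smallest difference between two means of the same agent. Since $\Delta\le1/(K-1)$, we have $N\le K\le2/\Delta$.

\paragraph{Arm rules:} The \emph{count} of a player at an arm is the number of their past matches. Write $\hat\eta_i(k)$ for the arm's average over its first $k$ rewards from $p_i$, and put $\rho(k)=2\sqrt{\log T/k}$. Each arm has a fixed order on the players, unrelated to its means. The first two rules accept the proposer with the highest score. Unsampled players score $+\infty$, and the fixed order breaks ties.
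\begin{itemize}
\item \emph{Greedy.} A proposer with count $k$ scores $\hat\eta_i(k)$.
\item \emph{Thompson sampling.} It scores $\hat\eta_i(k)+Z/\sqrt k$, with a fresh standard normal $Z$.
\end{itemize}
The other two rules give each proposer the closed interval $\hat\eta_i(k)\pm r$, or $\mathbb R$ if $k=0$. A proposer is \emph{dominated} if its interval lies strictly below that of another proposer.
\begin{itemize}
\item \emph{Default order.} Accept the first undominated proposer in the fixed order. The radius is any function of $k$, the round $t$ and $T$ with $\sqrt{2\log(k+1)/k}\le r\le2\rho(k)$. This includes the radius $\sqrt{2\log t/k}$ of \cite{PG24}.
\item \emph{Elimination.} Take $r=2\rho(k)$ and accept the first undominated proposer in a fresh uniformly random order.
\end{itemize}

\paragraph{Player policies:} A \emph{decentralized} player knows $N$, $K$, $T$ and the round number, and observes only its own acceptances and rewards. A \emph{centralized} policy chooses all proposals. It sees all acceptances and all player rewards, and it may know the players' means, the arms' rule and their fixed orders. No policy sees the arms' rewards or private randomness.

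\paragraph{Stable matching and regret:} A matching is stable if no player and arm both prefer each other to their assignments. Let $\bar m$ be the player-optimal stable matching and $X^{(i)}(t)$ the reward of $p_i$ in round $t$. On an instance $\nu$, set
\[
\overline{RP}_i(T)=T\mu^{(i)}_{\bar m(p_i)}-\E\sum_{t=1}^TX^{(i)}(t),\qquad R_\nu(T)=\max_i\overline{RP}_i(T).
\]
Arm-pessimal regret is defined in the same way, against the arm's partner in $\bar m$. When all arms use a given rule, define for $b\ge2$
\begin{equation}\label{eq:V}
V_b(T)=\inf_{\text{policies}}\ \sup_\nu\ \Delta(\nu)^bR_\nu(T).
\end{equation}
Thus $V_b(T)/\Delta^b$ is the best guarantee with gap dependence $\Delta^{-b}$.

\section{Algorithm and Optimal Rates for Two-sided Matching Markets}

\subsection{Warmup: One Contested Arm}

We begin with a heuristic. Two players want the same arm, and it keeps choosing $p_1$. If the gap is constant, regret $n$ lets $p_2$ try about $n$ times before giving up. But the arm may in fact prefer $p_2$ by $\Delta=n^{-1/2}$. Let $q(n)$ be the probability that such an arm favors $p_1$ throughout these attempts. Giving up then costs $Tq(n)$, so a guarantee $n/\Delta^2$ requires $n^2\gtrsim Tq(n)$.

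An arm with a default order has $q(n)\approx1$, which gives $n\approx\sqrt T$. A greedy arm shows the sign of a random walk, and a nearly driftless walk keeps its sign for $n$ steps with probability about $n^{-1/2}$. This gives $n\approx T^{2/5}$. Under Thompson sampling, the walk must stay about $\sqrt{\log n}$ standard deviations from zero on about $\log n$ scales. So $q(n)=e^{-\Theta(\log^2n)}$ and $n=e^{\Theta(\sqrt{\log T})}$.

\subsection{Epoch-based \DTC}

The algorithm trusts a comparison once the arm has answered it in the same way while the counts grew by a factor of about $g$. Here $g\ge20$ is an integer parameter. Let $M=2N^2+N$ and $\mathcal L=\{2^j\lceil\log_2T\rceil:j\ge0\}$.

\noindent$\circ$ \emph{Index estimation:} Each arm in turn is visited for $N$ rounds, during which every player proposes to it until accepted. A player's index is the round in which $a_1$ accepts it. Afterwards every count equals one.

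\noindent$\circ$ \emph{Sweeps:} In a sweep of type $s\in[N]$, distinct indices $i,i'$ form a group if $i+i'\equiv s\pmod N$. Each remaining index forms a group alone. The sweep has $K$ steps of two rounds each. In step $j$, the group with smallest index $u$ visits arm number $u+j$ modulo $K$, so different groups visit different arms. The stages below say who proposes in the first round. In the second round, every uncommitted member not accepted in the first round proposes. A player rejected in the second round \emph{deletes} the arm: it discards its records of the arm and skips it from then on.

Each epoch $\ell=1,2,\dots$ has three stages, performed by the uncommitted players.

\noindent$\diamond$ \emph{Duels:} Run one sweep of each type, in order, with everyone proposing in first rounds. Each \emph{triple}, consisting of two players and an arm, thus has one duel per epoch. The triple becomes permanently \emph{settled} in epoch $gL$, for $L\in\mathcal L$, if its duels in epochs $L,\dots,gL$ all had the same winner. After the duels, a player is \emph{ready} if all its triples at undeleted arms are settled and its own intervals $\hat\mu\pm\rho(\text{count})$ for those arms are pairwise disjoint. These intervals give its ranking.

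\noindent$\diamond$ \emph{Alarm:} Initially, exactly the players that are not ready are \emph{alarmed}. Run $N$ passes, each with two sweeps of every type. The \emph{sender} of a pair is the smaller index in the first of these sweeps and the larger index in the second. A sender proposes in a first round only if alarmed. All other players propose, and become alarmed if rejected in a first round at an undeleted arm.

\noindent$\diamond$ \emph{Commit:} For $N^2$ rounds, alarmed players abstain. Every other player proposes to its best undeleted arm that has not rejected it in this stage. It then \emph{commits}, proposing to its final arm in all remaining rounds.

\begin{algorithm}[t]
\caption{\DTC{} with parameter $g$ (view of one player)}
Run index estimation\;
\For{$\ell=1,2,\dots$}{
Run the $N$ duel sweeps, and update the settled triples and deleted arms\;
Be alarmed if and only if not ready, then run the $2N^2$ alarm sweeps\;
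\eIf{alarmed}{Abstain for $N^2$ rounds\;}{Run Gale--Shapley on the undeleted arms for $N^2$ rounds\; Propose to the final arm until round $T$\;}
}
\end{algorithm}

\paragraph{Theoretical Guarantees}

\begin{theorem}[Regret of \DTC]\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that every player runs \DTC{} and each arm uses one of the four rules. Then
\[
\overline{RP}_i(T)\le \frac{CgK\log T}{\Delta^2}+\varepsilon T\,\ind\{g\Delta^2<144\},
\]
where $\varepsilon$ is the largest of the following values over the rules in use:
\[
\varepsilon_{\rm default}=1,\qquad
\varepsilon_{\rm greedy}=\frac{CN^2K\log T}{g\Delta},\qquad
\varepsilon_{\rm Thompson}=\ind\{g<e^{C\sqrt{\log T}}\},\qquad
\varepsilon_{\rm elimination}=0.
\]
The same bound holds for the arm-pessimal regret of every arm.
\end{theorem}

\begin{remark}[The two terms]
The first term is the time to commit. The second is the cost of trusting an arm too early. With elimination arms and $g=20$, the bound is $\mathcal O(K\log T/\Delta^2)$, the same as with a blackboard \cite{PG24}.
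\end{remark}

\subsection{Lower Bound}

Let $\kappa=1/(K+1)$, and label the players by the fixed order of $a_1$. The instance $\nu_\circ$ has Gaussian rewards of variance one. Each player's means are $\kappa,2\kappa,\dots,K\kappa$ in some order. Players $p_1,p_2$ rank $a_1$ first and $a_2$ second, and $p_i$ ranks $a_i$ first for $i\ge3$. Every arm has mean $\eta_i=1-i\kappa$ for $p_i$.

For $0<\delta\le\kappa/16$, the instance $\nu_\delta$ differs in one number: arm $a_1$ has mean $\eta_1+\delta$ for $p_2$. The two instances have gaps $\kappa$ and $\delta$.

\begin{theorem}\label{thm:lower}
Let the arms use the default-order, greedy or Thompson rule. There are $c,C>0$, depending only on $N$ and $K$, such that for every centralized policy, every $\delta\in(0,\kappa/16]$ and every integer $n$ with $C\max\{1,R_{\nu_\circ}(T)\}\le n\le T/2$,
\[
R_{\nu_\delta}(T)\ge c\,T\,q(n)\,e^{-2n\delta^2},\qquad
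q(n)=\begin{cases}1&\text{default order},\\ n^{-1/2}&\text{greedy},\\ e^{-C\log^2n}&\text{Thompson sampling}.\end{cases}
\]
\end{theorem}

\subsection{The Optimal Rates}

\begin{theorem}[Main result]\label{thm:main}
Fix $2\le N\le K$ and $b\ge2$. There are $c,C>0$ such that, for all large $T$,
\[
\begin{array}{lrcl}
\text{default order:}& cT^{2/(b+2)}&\le V_b(T)\le& CT^{2/(b+2)}\log T,\\[2pt]
\text{greedy:}& cT^{2/(b+3)}&\le V_b(T)\le& CT^{2/(b+3)}\log T,\\[2pt]
\text{Thompson sampling:}& e^{c\sqrt{\log T}}&\le V_b(T)\le& e^{C\sqrt{\log T}},\\[2pt]
\text{elimination:}& c\log T&\le V_b(T)\le& C\log T.
\end{array}
\]
This holds whether the infimum in \eqref{eq:V} is over centralized or decentralized policies.
\end{theorem}

\begin{remark}[Tie-breaking]
With radius $2\rho(k)$, the first and last rules differ only in whether the tie-breaking order is redrawn. That choice moves the optimal guarantee from $\widetilde\Theta(\sqrt T)/\Delta^2$ to $\Theta(\log T)/\Delta^2$. Unlimited communication among the players changes none of the four rates.
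\end{remark}

\begin{corollary}[Optimality of \texttt{CA-ETC}]\label{cor:caetc}
Let the arms use the default-order rule, or the arm routine of \texttt{CA-ETC}. If a policy has regret at most $\mathrm{polylog}(T)\,(T^\gamma+\Delta^{-\beta})$ on every instance, where $\gamma\in(0,1)$, then $\beta\ge2/\gamma$.
\end{corollary}

\begin{corollary}[No logarithmic regret]\label{cor:log}
Let the arms use the default-order, greedy or Thompson rule. If $R_{\nu_\circ}(T)=\mathcal O(\log T)$, then for every $\alpha<1$ there is a fixed $\delta$ with $R_{\nu_\delta}(T)\ge T^\alpha$ for all large $T$. On the other hand, for any $g(T)\to\infty$, \DTC{} has regret $\mathcal O(g(T)\log T)$ on every fixed instance.
\end{corollary}

\section{Discussion and Future Work}

The cost of two-sided learning depends on whether an uncertain arm looks uncertain. For a platform, persuading undecided arms to randomize is worth more than any coordination among the players.

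Several questions remain. Our algorithm knows $T$, and the doubling trick does not apply directly because the players cannot reset the arms. We have not determined the constant in the exponent for Thompson sampling, the logarithmic factors in the polynomial rates, or the optimal dependence on $N$ and $K$. Finally, our arms are not strategic. A strategic arm might gain by appearing more or less certain than it is.

\appendix
\section{Appendix}

We draw in advance the infinite reward sequences and the arms' randomness for every round. The $k$-th match of a pair uses the $k$-th entries of its two sequences. We write $\Phi$ for the standard normal distribution function.

\subsection{Proof of Theorem~\ref{thm:upper}}

Constants in this subsection are absolute. During index estimation every proposer is unsampled, so the indices are independent of the rewards and of all later randomness. We condition on them.

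Let $\mathcal E$ be the event that every empirical mean of $k\le T$ rewards is within $\rho(k)$ of its expectation, and every Thompson variable has $|Z|\le2\sqrt{\log T}$. A union bound gives $\Prob(\mathcal E^c)\le6NK/T$.

For a triple $e$, let $\delta_e\ge\Delta$ be the difference between the arm's means for the two players, and put $n_e=144\log T/\delta_e^2$. Call $e$ \emph{safe from $k$} if either
\begin{itemize}
\item $k>n_e$, or
\item the arm is greedy, and both its empirical means have error less than $\delta_e/2$ at all counts at least $k$.
\end{itemize}

\begin{lemma}\label{lem:safe}
On $\mathcal E$, suppose that $e$ is safe from $k$ and both counts are at least $k$. Then the arm never accepts the worse player of $e$ when the better one proposes.
\end{lemma}
\begin{proof}
If $k>n_e$, then $6\rho(k)<\delta_e$, while all scores and interval endpoints of the two players are within $3\rho(k)$ of their means. The second case is immediate.
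\end{proof}

Suppose the players of $e$ are paired in sweeps of type $s$, and let $k_\ell=(\ell-1)M+s$. Then $(\ell-1)M<k_\ell\le\ell M$. The \emph{ideal duel} of epoch $\ell$ is the choice that the arm would make between the two players in the scheduled round if both had count $k_\ell$. We consider only duels scheduled by round $T$. Let $F_e$ be the event that, for some $L\in\mathcal L$, the ideal duels $L,\dots,gL$ have the same winner and $e$ is not safe from $k_{gL}$.

\begin{lemma}\label{lem:correct}
If $\mathcal E$ holds and no $F_e$ does, the matching is $\bar m$ in all but $CgK\log T/\Delta^2$ rounds.
\end{lemma}
\begin{proof}
Call uncommitted players \emph{active}, and call an arm \emph{free} if no committed player holds it. We prove the following by induction, at the start of each epoch $\ell$.
\begin{enumerate}
\item[(i)] Committed players hold distinct arms. Each is truly preferred at its arm to every active player, and these triples are settled.
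\item[(ii)] Active players have deleted no free arm, and have count $(\ell-1)M+1$ at each free arm.
\item[(iii)] Every triple with a committed player, an active player and a free arm is settled.
\item[(iv)] Every settled triple is safe from a count that both its players have reached.
\end{enumerate}
These hold for $\ell=1$. By (i), (iv) and Lemma~\ref{lem:safe}, a held arm always accepts its holder. So all active players have deleted it by the end of the first sweep. At a free arm, each visiting active player is accepted exactly once per step. Indeed, if a group has two active members, one is accepted in the first round and the other proposes alone in the second. Hence no free arm is deleted, and every sweep raises the counts at free arms by one. This preserves (ii).

By (iii), an unsettled triple of an active player at a free arm has two active players. Its duels are therefore the ideal ones, and both players know the winners. Since $F_e$ fails, (iv) is preserved.

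In the alarm stage, an unalarmed player is ready, so its conflicts at free arms are decided by the true preferences. Consider the property that \emph{every free arm prefers every unalarmed active player to every alarmed one}. Once it holds, no further player becomes alarmed. If it fails at the start of a pass, the alarmed set grows in that pass, since every ordered pair meets at every free arm. So it holds after $N$ passes.

The unalarmed players now run Gale--Shapley on the free arms, with true preferences on both sides. There are at least as many free arms as active players. An arm that rejects a player stays occupied, so each player is rejected at most $N-1$ times, and $N^2$ rounds suffice. The property above gives (i), and readiness gives (iii). This completes the induction.

Let $L$ be the least element of $\mathcal L$ with $(L-1)M\ge144\log T/\Delta^2$. From epoch $L$ on, the better player wins every ideal duel, and each active player's intervals for the free arms are disjoint. So in epoch $gL$ all remaining players are ready and commit. Since $M\le3N^2\le12/\Delta^2$, we have $LM\le C\log T/\Delta^2$. An epoch lasts $2KM+N^2\le3KM$ rounds, so everyone commits within $NK+3KMgL\le CgK\log T/\Delta^2$ rounds. If the horizon ends sooner, there is nothing to prove.

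Player-proposing deferred acceptance returns $\bar m$ whatever the order of proposals \cite{GS62,MW71}. Let the players enter it in batches, in their order of commitment. By (i), an arm held by an earlier batch rejects every later player. Deleting those arms therefore changes nothing, and the committed matching is $\bar m$.
\end{proof}

\begin{lemma}\label{lem:early}
If $g\Delta^2\ge144$, then $F_e$ is empty. In general, $\Prob(F_e\cap\mathcal E)$ is at most
\begin{enumerate}
\item[(a)] $2/T$ for an elimination arm;
\item[(b)] $C\log T/(g\Delta)$ for a greedy arm;
\item[(c)] $1/T$ for a Thompson arm, if $g\ge e^{C\sqrt{\log T}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $L\in\mathcal L$ and write $n=k_{gL}\le T$ and $\delta=\delta_e$. Then $n>(gL-1)M\ge gLM/2\ge g\log T$, which gives the first claim. From now on we may assume $n\le n_e$. Let $X_k$ be the arm's $k$-th reward from the better player minus its $k$-th reward from the worse one, and let $S_k=X_1+\dots+X_k$. The variable $X_k-\delta$ is centered and sub-Gaussian with variance proxy $2$.

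\medskip\noindent\emph{(a)} Since $g\ge20$, for $\ell\le2L$ we have $k_\ell\le n/9\le16\log T/\delta^2$. Thus $\delta\le2\rho(k_\ell)$, and on $\mathcal E$ the two intervals intersect. Duels $L,\dots,2L$ are then decided by independent fair coins, which agree with probability $2^{-L}$. Finally, $\sum_{L\in\mathcal L}2^{-L}\le2/T$.

\medskip\noindent\emph{(b)} At most $\log_2T$ values of $L$ are relevant, so it suffices to bound the contribution of each by $C/(g\delta)$. As $g\le T$, we may assume $\delta\ge1/T$. The noise may have arbitrarily small variance, so a long unanimous run need not be unlikely. We show that it is unlikely to be both unanimous and unsafe.

Put $v=\E X_1^2\ge T^{-2}$ and $B=C_0LM$. Let $\tilde X_k$ be $X_k$ clipped to $[-B,B]$, with partial sums $\tilde S_k$. Since $LM\ge\log T$, sub-Gaussian tail bounds give the following for a large absolute $C_0$. First, $|\E\tilde X_1|\le2\delta$ and $\E\tilde X_1^2\ge v/2$. Second, with probability at least $1-1/T$, every sum of at most $LM$ consecutive terms among $X_1,\dots,X_T$ has absolute value at most $B$.

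If the duels are unanimous, there is a sign $\sigma$ with $\sigma S_{k_\ell}\ge0$ for $L\le\ell\le gL$. We have $k_L\le LM$ and $k_{\ell+1}-k_\ell=M$. On the event just described, it follows that $\tau>n$, where $\tau=\min\{k:\sigma\tilde S_k<-B\}$. Fix $\sigma$. We claim that
\begin{equation}\label{eq:persist}
\frac{\E[\tau\wedge n]}n\le14\lambda B,\qquad \lambda=\max\Big\{\frac{24\delta}v,\sqrt{\frac2{nv}}\Big\}.
\end{equation}
This is trivial if $\lambda B\ge1$. Otherwise, the inequality $e^{-y}\ge1-y+y^2/3$ for $|y|\le1$ gives
\[
\E e^{-\lambda\sigma\tilde X_1}\ge1-2\lambda\delta+\frac{\lambda^2v}6\ge1+\frac{\lambda^2v}{12}\ge1+\frac1{6n}.
\]
So $e^{-\lambda\sigma\tilde S_k}(1+\frac1{6n})^{-k}$ is a submartingale. Also $\sigma\tilde S_{\tau\wedge n}\ge-2B$, and $(1+\frac1{6n})^{-k}\le1-\frac k{7n}$ for $k\le n$. Optional stopping yields $e^{-2\lambda B}\le1-\E[\tau\wedge n]/(7n)$, which implies \eqref{eq:persist}.

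If $e$ is not safe from $n$, then for one of the two players the sum $\Xi_k$ of the arm's first $k$ centered rewards satisfies $|\Xi_k|\ge k\delta/2$ for some $k\ge n$. Hence $|\Xi_n|\ge n\delta/4$, or $|\Xi_k-\Xi_n|\ge k\delta/4$ for some $k>n$. The increments of $\Xi$ have variance at most $v$, so
\[
\Prob\big(\tau>n,\ |\Xi_n|\ge n\delta/4\big)\le\frac{16\,\E\,\Xi_{\tau\wedge n}^2}{n^2\delta^2}\le\frac{16v\,\E[\tau\wedge n]}{n^2\delta^2}.
\]
The second alternative is independent of $\{\tau>n\}$. By the H\'ajek--R\'enyi maximal inequality, its probability is at most $16\delta^{-2}\sum_{k>n}v/k^2\le16v/(n\delta^2)$. Using $\Prob(\tau>n)\le\E[\tau\wedge n]/n$ and \eqref{eq:persist}, we get
\[
\Prob(\tau>n,\ e\text{ is not safe from }n)\le14\lambda B\min\Big\{1,\frac{64v}{n\delta^2}\Big\}\le\frac{CB}{n\delta}\le\frac{C'}{g\delta}.
\]
The middle step uses $\min\{1,y\}\le y$ for the first value of $\lambda$ and $\min\{1,y\}\le\sqrt y$ for the second. In both cases $v$ cancels. Summing over the two signs and adding $1/T\le1/(g\delta)$ proves (b).

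\medskip\noindent\emph{(c)} Given the rewards, the ideal duels are independent, and the better player wins duel $\ell$ with probability $\Phi(z_\ell)$, where $z_\ell=S_{k_\ell}/\sqrt{2k_\ell}$. Fix the unanimous winner, and let $\sigma=1$ if it is the better player and $\sigma=-1$ otherwise. Put $h=\sqrt{(\log g)/3}$, so that $\Phi(-h)\ge g^{-1/4}$ for large $g$. Consider the blocks
\[
J_j=\{\ell:4^jL<\ell\le2\cdot4^jL\},\qquad g^{1/3}\le4^j\le g^{2/3}/2.
\]
There are $d=\Theta(\log g)$ of them. If $\sigma z_\ell\le h$ on at least half of some block, the conditional probability of unanimity is at most $(1-g^{-1/4})^{g^{1/3}/2}\le\exp(-g^{1/12}/2)$.

Let $A$ be the event that $\sigma z_\ell>h$ on more than half of every block. Choosing one uniform point from each block shows that
\[
\Prob(A)\le2^d\max_{(\ell_j)\in\prod_jJ_j}\Prob(\sigma z_{\ell_j}>h\text{ for all }j).
\]
Fix $(\ell_j)$. Since $k_{\ell_j}\le2g^{-1/3}n_e$, we have $0\le\E z_{\ell_j}\le12g^{-1/6}\sqrt{\log T}\le h/2$ when the constant in (c) is large. The centered sum $\sum_j(z_{\ell_j}-\E z_{\ell_j})$ is linear in the independent variables $X_k-\delta$. It is sub-Gaussian with variance proxy
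\[
\sum_{j,j'}\frac{\min(k_{\ell_j},k_{\ell_{j'}})}{\sqrt{k_{\ell_j}k_{\ell_{j'}}}}\le\sum_{j,j'}2^{-|j-j'|/2}\le6d.
\]
Hence $\Prob(A)\le2^de^{-dh^2/48}$. Altogether, unanimity has probability at most $e^{-c\log^2g}\le T^{-2}$. Summing over $L$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every agent's regret is at most the expected number of rounds whose matching is not $\bar m$. By Lemma~\ref{lem:correct}, this is at most
\[
\frac{CgK\log T}{\Delta^2}+6NK+T\,\Prob\Big(\mathcal E\cap\bigcup_eF_e\Big).
\]
Apply Lemma~\ref{lem:early} to the at most $N^2K$ triples, or bound the last probability by one. Terms of order $N^2K\le4K/\Delta^2$ are absorbed in the first term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Constants now depend on $N$ and $K$, and $n$ is at least a large constant. Counts, scores and empirical means refer to arm $a_1$. We write $\bar\xi_i(k)$ for the average of its first $k$ centered rewards from $p_i$. Comparing covariances, we may take
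\[
\bar\xi_i(k)=W_i(1/k)
\]
for independent standard Brownian motions $W_i$. We also use the following consequence of Cauchy--Schwarz. If $\Q$ is obtained from $\Prob$ by shifting the means of finitely many independent unit-variance Gaussians by a vector $d$, then
\begin{equation}\label{eq:shift}
\Prob(A)\ge\Q(A)^2e^{-\|d\|^2}.
\end{equation}

Let $U$ be the number of rounds in which a player other than $p_1$ proposes to $a_1$. Write $\Prob_\circ$ and $\Prob_\delta$ for the laws on the two instances.

\begin{lemma}\label{lem:U}
We have $\E_\circ U\le(N+1)R_{\nu_\circ}(T)/\kappa$. For $n\le T/2$, we have $R_{\nu_\delta}(T)\ge\frac{\kappa T}2\Prob_\delta(U\le n)$.
\end{lemma}
\begin{proof}
Write $R=R_{\nu_\circ}(T)$. In $\nu_\circ$ the stable matching pairs $p_i$ with $a_i$. Every player except $p_2$ has its favorite arm, and loses at least $\kappa$ in any round without it. So each $p_i$ with $i\ge3$ proposes to $a_1$ at most $R/\kappa$ times in expectation. The regret of $p_1$ gives the same bound on the acceptances of $p_2$ at $a_1$. Player $p_2$ gains $\kappa$ from each such acceptance, gains in no other round, and loses at least $\kappa$ from each rejection. Its expected number of rejections is thus at most $2R/\kappa$. Adding these bounds gives the first claim. In $\nu_\delta$, $p_2$ and $a_1$ rank each other first, which gives the second.
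\end{proof}

It remains to prove that
\begin{equation}\label{eq:goal}
\Prob_\delta(U\le n)\ge c\,q(n)e^{-2n\delta^2}.
\end{equation}
Let $\omega$ collect all randomness except the rewards received by $a_1$ and its Thompson variables. It is independent of those, and has the same law on both instances. Given $\omega$, all proposals and counts are determined by the sequence of choices of $a_1$, which we call a \emph{script}. A script is \emph{cheap} for $\omega$ if it leads to $U\le n$. Along a cheap script, every player other than $p_1$ has count at most $n$.

For each rule, we find a cheap script for a set of $\omega$ of probability at least $1/2$. We then fix $\omega$ and show that, on $\nu_\delta$, the arm follows this script with probability at least $c\,q(n)e^{-2n\delta^2}$. This proves \eqref{eq:goal}.

\subsubsection{The orderly script}

For the default-order rule, the \emph{orderly} script always accepts the lowest label. For the greedy rule, it does the same except that unsampled proposers have priority. Put $\theta=\kappa/4$, and let $H$ be the event that
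\[
|\bar\xi_i(k)|\le\min\big\{\theta,\sqrt{\log(k+1)/k}\big\}\quad\text{for all }i,k.
\]
Then $\Prob(H)$ is a positive constant. Indeed, by the law of the iterated logarithm, the constraints for all $k\ge k_1$ hold with positive probability for some $k_1$. Given those averages, the finitely many earlier ones have a nondegenerate Gaussian law.

On $\nu_\circ$, the event $H$ orders the empirical means by label at all counts, so the arm follows the orderly script. Hence the value of $U$ along that script, averaged over $\omega$, is at most $\E_\circ U/\Prob(H)$. By Lemma~\ref{lem:U} and Markov's inequality, the orderly script is cheap with probability at least $1/2$ when $C$ is large. Fix such an $\omega$.

\subsubsection{Default order}\label{sec:default}

Obtain $\Q$ from $\Prob_\delta$ by lowering the means of the first $n$ rewards from $p_2$ to $\eta_1$. Let $A$ be the event $H$ for the rewards centered under $\Q$. On $A$, while $p_2$ has count at most $n$, the intervals of $p_1$ and $p_2$ both contain $\eta_1$. All other pairs have empirical means ordered by label. So no interval lies strictly above that of a lower label, and by induction the arm follows the orderly script in every round. By \eqref{eq:shift}, $\Prob_\delta(A)\ge\Prob(H)^2e^{-n\delta^2}$.

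\subsubsection{Greedy}

On $\nu_\delta$ we have $\hat\eta_1(k)=\eta_1+W_1(1/k)$ and $\hat\eta_2(k)=\eta_1+\delta+W_2(1/k)$, with $\delta\le\theta/4$. Put $m=\lceil128/\theta^2\rceil$. The orderly script determines a coordinatewise nondecreasing sequence of counts $(k_1,k_2)$ of $p_1,p_2$, with $k_2\le n$. Consider four conditions.
\begin{enumerate}
\item[(1)] $|W_1|,|W_2|\le\theta$ on $[0,1/m]$.
\item[(2)] $W_1(1/k_1)-W_2(1/k_2)>\delta$ for every pair in the sequence with $k_1,k_2\ge m$.
\item[(3)] $W_1(1/k)>2\theta$ and $-3\theta<W_2(1/k)<-2\theta$ for $1\le k<m$.
\item[(4)] $|\bar\xi_i(k)|\le\theta$ for all $i\ge3$ and all $k$.
\end{enumerate}
Together they order the empirical means by label throughout the script, so the arm follows it. Conditions (1) and (2) depend only on $W_1,W_2$ on $[0,1/m]$. Given any such paths satisfying (1), conditions (3) and (4) have probability at least a constant, by independence of increments. It remains to bound the probability of (1) and (2).

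The points $(1/k_1,1/k_2)$ in (2) form a chain. Join them by a continuous nondecreasing path $(s_1(u),s_2(u))$ from $(0,0)$ to $(1/m,1/m)$, parametrized so that $s_1(u)+s_2(u)=u$. Each of the points has $u\ge1/n$. Put $G_i(u)=W_i(s_i(u))$. The pair $(G_1,G_2)$ has independent increments, and $D=G_1-G_2$ is a standard Brownian motion, whatever the sequence of counts. It suffices to have $|G_1|,|G_2|\le\theta$ on $[0,2/m]$ and $D>\delta$ on $[1/n,2/m]$.

Let $A_0$ be the event that $x:=D(1/n)-\delta$ lies in $[n^{-1/2},2n^{-1/2}]$ and that $|G_1|,|G_2|\le\theta/2$ on $[0,1/n]$. Since $\delta^2\le\theta^2/16$ and $n$ is large,
\[
\Prob(A_0)\ge\frac{e^{-(2+\delta\sqrt n)^2/2}}{\sqrt{2\pi}}-4e^{-n\theta^2/8}\ge ce^{-n\delta^2}.
\]
Condition on the paths up to $u=1/n$, on $A_0$. Let $\tau$ be the further time that $D$ takes to hit $\delta$, and let $w=2/m-1/n$. Then $w\le\theta^2/64$, and $x\le\sqrt w$ for $n\ge4m$. The reflection principle gives $\Prob(\tau>u)=2\Phi(x/\sqrt u)-1$. Hence
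\[
\Prob(\tau>w)\ge\frac x{2\sqrt w},\qquad\E[\tau\wedge w]\le2x\sqrt w.
\]
Each $G_i(1/n+u)-G_i(1/n)$ is a martingale with quadratic variation at most $u$. By Doob's inequality, it leaves $[-\theta/2,\theta/2]$ by time $\tau\wedge w$ with probability at most $4\E[\tau\wedge w]/\theta^2$. So the required event has conditional probability at least
\[
\frac x{2\sqrt w}-\frac{16x\sqrt w}{\theta^2}\ge\frac x{4\sqrt w}\ge cn^{-1/2}.
\]
The arm therefore follows the script with probability at least $cn^{-1/2}e^{-n\delta^2}$.

\subsubsection{Thompson sampling}

Here the arm may often depart from the order of labels even on $\nu_\circ$, so we allow more scripts. Put $h=2\sqrt{\log n}$ and $k_0=\lceil(16h/\kappa)^2\rceil$, so that $k_0=\Theta(\log n)$ and $k_0<n$. A player is \emph{mature} if its count is at least $k_0$. A round is \emph{contested} if $a_1$ has at least two proposers, all of them sampled. In other rounds the rule forces its choice. A cheap script has at most $n$ contested rounds. Call a script \emph{plausible} if it respects the forced choices, and every mature winner of a contested round has the lowest label among the mature proposers.

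Let $H_n$ be the event that $|\bar\xi_i(k)|\le h/\sqrt{\min(k,n)}$ for all $i,k$. A union bound for $k\le n$ and the Brownian maximal inequality for $k>n$ give $\Prob(H_n^c)\le4N/n$. With probability at least $1-2N/n$, all Thompson variables in the first $n$ contested rounds have $|Z|\le h$. On $\nu_\circ$, these two events put every mature score in those rounds within $2h/\sqrt{k_0}\le\kappa/8$ of its mean. Also $\Prob_\circ(U\le n)\ge3/4$ by Lemma~\ref{lem:U}. So the realized script is cheap and plausible with probability at least $1/2$. In particular, such a script exists for a set of $\omega$ of probability at least $1/2$. Fix such an $\omega$ and such a script.

For $1\le k<k_0$, set $f_i(k)=-2h/\sqrt k$ for all $i$. For $k_0\le k\le n$, set
\[
f_1(k)=\eta_1+\frac{2h}{\sqrt k},\qquad f_2(k)=\eta_1-\frac{5h}{\sqrt k},\qquad f_i(k)=\eta_i\quad(i\ge3).
\]
Obtain $\Q$ from $\Prob_\delta$ by giving the $k$-th reward from $p_i$, for $k\le n$, the mean $kf_i(k)-(k-1)f_i(k-1)$, where $f_i(0)=0$. The shift has size at most $1+2h/\sqrt k$ for $k<k_0$, at most $Ck_0$ for $k=k_0$, and at most $5h/\sqrt k+\delta\ind\{i=2\}$ for $k>k_0$. Its squared norm is thus at most $C\log^2n+2n\delta^2$. Let $A$ be the event $H_n$ for the rewards centered under $\Q$. By \eqref{eq:shift},
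\[
\Prob_\delta(A)\ge\tfrac14e^{-C\log^2n-2n\delta^2}.
\]
On $A$, we have $|\hat\eta_i(k)-f_i(k)|\le h/\sqrt k$ for $k\le n$, and $|\hat\eta_1(k)-\eta_1-2h\sqrt n/k|\le h/\sqrt n$ for $k>n$. Along the script, a score drawn with $|Z|\le h$ is therefore
\begin{itemize}
\item at most $0$ for an immature player;
\item between $\eta_1-2h/\sqrt n$ and $2$ for mature $p_1$;
\item between $\eta_1-\kappa/2$ and $\eta_1-3h/\sqrt n$ for mature $p_2$;
\item within $\kappa/8$ of $\eta_i$ for mature $p_i$ with $i\ge3$.
\end{itemize}
Such mature scores are positive and ordered by label.

Condition on rewards in $A$, and consider a contested round reached by following the script. If the scripted winner is mature, the arm picks it with probability at least $1-2N/n^2$. If it is immature, the arm picks it whenever its own variable exceeds $3h+2\sqrt{k_0}$ and all others have $|Z|\le h$. This has probability at least $n^{-C}$. At most $Nk_0$ rounds have an immature winner, because each win raises a count. So the arm follows the whole script with conditional probability at least
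\[
(1-2N/n^2)^n\,n^{-CNk_0}\ge e^{-C'\log^2n}.
\]
Multiplying by $\Prob_\delta(A)$ proves \eqref{eq:goal}, and with it Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bounds.} Apply Theorem~\ref{thm:upper}, using $\Delta\le1$ and $\ind\{g\Delta^2<144\}\le(144/(g\Delta^2))^y$ for $y\ge0$. For the default-order rule, $y=b/2$ gives
\[
\Delta^bR_\nu(T)\le C\big(g\log T+Tg^{-b/2}\big),
\]
and we take $g=\lceil T^{2/(b+2)}\rceil$. For the greedy rule, $y=(b-1)/2$ gives
\[
\Delta^bR_\nu(T)\le C\log T\,\big(g+Tg^{-(b+1)/2}\big),
\]
and we take $g=\lceil T^{2/(b+3)}\rceil$. Take $g=\lceil e^{C\sqrt{\log T}}\rceil$ for Thompson sampling and $g=20$ for elimination.

\emph{Lower bounds.} Suppose that a centralized policy has $\Delta(\nu)^bR_\nu(T)\le V$ on every instance. Then $R_{\nu_\circ}(T)\le V\kappa^{-b}$. For the first three rules, let $n=\lceil C_1\max\{1,V\}\rceil$ with $C_1$ a large constant. If $n>T/2$, then $V\ge cT$ and we are done. Otherwise Theorem~\ref{thm:lower}, with $\delta=n^{-1/2}$, gives
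\[
n\ge V\ge c\,T\,q(n)\,n^{-b/2}.
\]
For the three values of $q$, this yields $n\ge cT^{2/(b+2)}$, $n\ge cT^{2/(b+3)}$ and $\log^2n\ge c\log T$. The bounds on $V$ follow.

For elimination, take $\delta=\kappa/16$. The divergence between the laws of the full history on $\nu_\circ$ and $\nu_\delta$ is $(\kappa+\delta)^2/2$ times the expected count of $p_2$ at $a_1$. By Lemma~\ref{lem:U}, it is at most $CV$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS20} states that $\Prob(A)+\Q(A^c)\ge\frac12e^{-\mathrm{KL}(\Prob,\Q)}$. Together with Lemma~\ref{lem:U}, it gives
\[
\tfrac12e^{-CV}\le\Prob_\circ(U>T/2)+\Prob_\delta(U\le T/2)\le CV/T.
\]
Hence $V\ge c\log T$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:caetc}]
Apply Theorem~\ref{thm:lower} with $n=T^\gamma\,\mathrm{polylog}(T)$ and $\delta=n^{-1/2}$. It gives $cT\le\mathrm{polylog}(T)(T^\gamma+T^{\gamma\beta/2})$, so $\gamma\beta\ge2$.

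The arms of \texttt{CA-ETC} record rewards and check their intervals only in prescribed rounds. They leave their fixed order only when all intervals are disjoint and give another ranking. Let counts and reward sequences refer to recorded rewards. Section~\ref{sec:default} uses only that the arm keeps its fixed order while no interval lies strictly above that of a lower label. So the same proof covers these arms.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Apply Theorem~\ref{thm:lower} with $n=\lceil C_2\log T\rceil$, for a large constant $C_2$ independent of $\delta$. For all three rules $q(n)=T^{-o(1)}$, so $R_{\nu_\delta}(T)\ge T^{1-2C_2\delta^2-o(1)}$. Choose $\delta$ with $2C_2\delta^2<1-\alpha$. The last claim follows from Theorem~\ref{thm:upper}, whose second term vanishes once $g(T)\Delta^2\ge144$.
\end{proof}

\end{document}
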